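\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\DeclareMathOperator*{\avg}{avg}

\begin{document}
\begin{center}
{\LARGE On Robust and Efficient Bayesian Estimation:\\[2mm] a Necessary and Sufficient Condition}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{3mm}\hrule\vspace{3mm}
{\small\noindent{\bf Abstract.}\\
Within a large class of parametric models, regular or not, we determine those in which a posterior distribution can be robust in Hellinger distance and asymptotically equal to the Bayes posterior. This is possible if and only if a certain $\phi$-divergence between the densities of the model and their local mixtures is negligible. The same condition decides whether a robust estimator can match the quadratic risk of the posterior mean. In threshold regression, for example, such an estimator exists for Laplace or Student errors and does not exist for Gaussian errors.}
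\vspace{4mm}\hrule

\section{Introduction}

\noindent Inference based on divergences aims at procedures that resist contamination and lose nothing when the model is correct. In smooth parametric models both goals can be met: see Beran \cite{Beran} and Lindsay \cite{Lindsay} for estimators, and Hooker and Vidyashankar \cite{HV} for posterior distributions. Cherfi \cite{Cherfi} dispensed with the density estimate used in \cite{HV} by putting the dual form of a $\phi$-divergence \cite{BK} in place of the log-likelihood. The resulting $\phi$-posterior behaves like the Bayes posterior when its escort parameter is the true value. Its robustness and the selection of $\phi$ were left open.

\medskip
\noindent Robustness is now well understood. The estimators of Birg\'e \cite{Birge} and of Baraud, Birg\'e and Sart \cite{BBS}, the $\rho$-posterior of Baraud and Birg\'e \cite{BB} and its recent variant \cite{KA} satisfy Hellinger oracle inequalities without any smoothness of the model. The $\rho$-posterior also merges with the Bayes posterior in smooth models. However, all the results known to us that combine robustness with full efficiency concern regular models, where maximum likelihood does as well as Bayes. Integration has a real advantage over optimization in the other models, those with jumps, zeros, poles, moving supports or change points. There Bayes estimators are efficient and the maximum likelihood estimator generally is not \cite{IH,HP,CH,Yu}.

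\medskip
\noindent This Note asks in which models the efficiency of Bayes procedures can be kept by a robust one. The answer is expressed through one divergence, generated by $\phi(x)=(x-K)_+$. Robustness and efficiency are compatible exactly when, for some $K$, this divergence between a density of the model and the mixture of its neighbours is of smaller order than the squared Hellinger diameter of the neighbourhood. When the condition holds, we construct a posterior with both properties, without smoothing the data. When it fails, no procedure has both, whatever divergence or other principle it rests on. We also give models in which both properties are attainable, although neither the $\rho$-posterior nor any $\phi$-posterior with a bounded contrast and a fixed escort is efficient.

\medskip
\noindent Section \ref{S2} gives the definitions and the procedure. Section \ref{S3} states the results and applies them to singular location families and to threshold regression. Section \ref{S4} discusses their scope, and the proofs are in Section \ref{S5}.

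\section{Estimation}\label{S2}
\subsection{Background on divergences, robustness and efficiency}

\noindent Let $\{P_\theta:\theta\in\Theta\}$, $\Theta=[0,1]^d$, have jointly measurable densities $p_\theta$ with respect to a $\sigma$-finite measure $\lambda$. The prior $\pi$ has a density bounded away from $0$ and $\infty$. We denote by $\Pi_n$ the Bayes posterior given $X_1,\dots,X_n$ and by $\overline\theta_n$ its mean. The $\phi$-posterior of \cite{Cherfi} with escort $\theta$ is proportional to
\[
\exp\Big\{n\int\phi'\Big(\frac{p_\theta}{p_\alpha}\Big)\dd P_\theta-\sum_{i=1}^n\psi\Big(\frac{p_\theta(X_i)}{p_\alpha(X_i)}\Big)\Big\}\,\pi(\mathrm d\alpha),\qquad \psi(x):=x\phi'(x)-\phi(x).
\]
It equals $\Pi_n$ for $\phi_0(x)=x-1-\log x$. Besides the total variation distance $\TV$ we use the two divergences
\[
H^2(P,Q):=\int(\sqrt p-\sqrt q)^2,\qquad D_K(P,Q):=\int(p-Kq)_+\quad(K>1).
\]

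\noindent The coordinates of $\theta$ may be estimable at different rates. Fix $\kappa_1,\dots,\kappa_d\in(0,2]$ and put
\[
\|u\|:=\max_j|u_j|^{\kappa_j},\qquad t\circ u:=(t^{1/\kappa_j}u_j)_{j\le d},\qquad \beta:=\sum_j1/\kappa_j .
\]
Then $\|t\circ u\|=t\|u\|$, and $\|\cdot\|^{1/2}$ satisfies the triangle inequality. Distances, diameters and balls in $\Theta$ refer to $\|\cdot\|$, while $|\cdot|$ is the Euclidean norm. We shall assume that $H^2(P_\theta,P_\alpha)$ is of order $\|\theta-\alpha\|$. Thus $\kappa_j=2$ for a regular parameter and $\kappa_j=1$ for the location of a jump.

\medskip
\noindent By a \emph{posterior} we mean any sequence $\Pi_n^*$ of probability measures on $\Theta$ computed from the sample. It is \emph{robust} if there are $c,C>0$ such that, for all $n$, all $\theta\in\Theta$ and all independent observations with arbitrary laws $Q_1,\dots,Q_n$,
\begin{equation}\label{robust}
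\E\int e^{cn\|\alpha-\theta\|}\,\Pi_n^*(\mathrm d\alpha)\le Ce^{CS},\qquad S:=\sum_{i=1}^nH^2(Q_i,P_\theta).
\end{equation}
This is the type of deviation bound sought in \cite{Birge,BBS,BB}. It covers outliers, each of which adds at most $2$ to $S$. For an i.i.d.\ sample from $Q$ it gives, by Jensen's inequality,
\[
\E\int H^2(P_\alpha,Q)\,\Pi_n^*(\mathrm d\alpha)\le C\Big(\inf_\theta H^2(P_\theta,Q)+\frac1n\Big).
\]
A posterior is \emph{efficient} if $\sup_\theta\E_\theta\TV(\Pi_n^*,\Pi_n)\to0$. An estimator $T_n$ is robust if the point mass at $T_n$ is. It is efficient if its normalized Bayes risk is asymptotically minimal:
\begin{equation}\label{effest}
\int\E_\theta|n\circ(T_n-\theta)|^2\,\pi(\mathrm d\theta)-\int\E_\theta|n\circ(\overline\theta_n-\theta)|^2\,\pi(\mathrm d\theta)\longrightarrow0 .
\end{equation}
The left side of (\ref{effest}) equals $\int\E_\theta|n\circ(T_n-\overline\theta_n)|^2\pi(\mathrm d\theta)$.

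\subsection{Estimation}

\noindent A \emph{$t$-box} is a product of intervals, contained in $\Theta$, whose $j$th side has length between $\frac12t^{1/\kappa_j}$ and $t^{1/\kappa_j}$. For a box $B$ of volume $|B|$, let $P_B$ have density $p_B:=|B|^{-1}\int_Bp_\alpha\dd\alpha$. The \emph{dyadic boxes of level $j$} partition $\Theta$ and have sides $2^{-\lceil j/\kappa_i\rceil}$, $i\le d$. They are $2^{-j}$-boxes, and the partitions are nested.

\medskip
\noindent The escort is an estimator built from tests, as in \cite{LeCam,Birge}. For $\alpha,\alpha'$ in the grid $\Theta\cap(n^{-1}\circ\mathbb Z^d)$, say that $\alpha'$ beats $\alpha$ if
\[
\prod_{i=1}^n\frac{p_\alpha+3p_{\alpha'}}{3p_\alpha+p_{\alpha'}}(X_i)\ge1\qquad(0/0=1).
\]
Let $\widetilde\theta_n$ minimize $r(\alpha):=\max\{\|\alpha'-\alpha\|:\alpha'\text{ beats }\alpha\}$ over the grid.

\medskip
\noindent Fix $\Gamma\ge1$. Put $j_n=\lfloor\log_2n\rfloor$ and let $1\le L\le j_n/2$ be an integer. A \emph{cell} is a dyadic box of level $j_n+L$, and $I(\alpha)$ is the cell containing $\alpha$. A \emph{window} is the union of a dyadic box of level $j_n-L$, called its centre, and of the boxes of that level which touch it. A point $x$ is \emph{admissible} for the window $W$ if
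\begin{equation}\label{adm}
0<p_I(x)\le\Gamma\,p_B(x)<\infty
\end{equation}
for every dyadic box $B\subset W$ of level $j\in[j_n-L,j_n+L]$ and every cell $I\subset W$ at distance at most $9\cdot2^{-j}$ from $B$. We take for $L=L_n$ the largest value such that
\begin{equation}\label{Ln}
nP_I\{x\text{ is not admissible for }W\}\le1/L\quad\text{for all windows }W\text{ and cells }I\subset W.
\end{equation}
This choice does not depend on the data. Define
\[
\Pi_n^W(\mathrm d\alpha)\ \propto\ \mathbf 1_W(\alpha)\prod_{i:\,X_i\text{ admissible for }W}p_{I(\alpha)}(X_i)\ \pi(\mathrm d\alpha).
\]
The \emph{trimmed posterior} $\widehat\Pi_n$ is $\Pi_n^W$ for the window whose centre contains $\widetilde\theta_n$. If no $L$ satisfies (\ref{Ln}), it is the point mass at $\widetilde\theta_n$. Its mean is denoted by $\widehat\alpha_n$.

\medskip
\noindent Trimming after a robust pilot is a familiar way of regaining efficiency in regular models \cite{GY}. Here an observation is judged by the shape of its likelihood function at all scales near the escort, and it may be kept even though some of its likelihood ratios are very large.

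\section{Asymptotic properties}\label{S3}

\noindent For a probability measure $\nu$ on $\R^d$, write $P_{\theta+t\circ\nu}:=\int P_{\theta+t\circ u}\,\nu(\mathrm du)$. Limits are taken over parameters that stay in $\Theta$.
\begin{enumerate}
\item[(R.1)] There are $c,C>0$ with $c\|\theta-\alpha\|\le H^2(P_\theta,P_\alpha)\le C\|\theta-\alpha\|$ for all $\theta,\alpha\in\Theta$.
\item[(R.2)] For every $\theta\in\Theta$, $K>1$ and finitely supported $\nu$, the following limit exists:
\[
e_\theta(K,\nu):=\lim_{\theta'\to\theta,\ t\downarrow0}t^{-1}D_K(P_{\theta'},P_{\theta'+t\circ\nu}).
\]
\item[(R.3)] For every $\theta\in\Theta$, the set $\mathcal C_\theta:=\{v:\lim_{K\to\infty}e_\theta(K,\delta_v)=0\}$ has an interior point.
\end{enumerate}
The condition that decides the question is the following.
\begin{enumerate}
\item[(C)] There is $K>1$ such that, as $t\downarrow0$,
\[
\sup\big\{D_K(P_\alpha,P_B):\ B\text{ a }t\text{-box},\ \alpha\in B\big\}=o(t).
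\]
\end{enumerate}

\begin{remark}{\rm
\begin{enumerate}
\item Condition (R.2) expresses the convergence of the Poisson part of the local experiments, see \cite[Chapter 9]{LeCam}. No particular form of the limit is required.
\item By the criterion of \cite{OvZ}, $v\in\mathcal C_\theta$ means, for interior $\theta$, that $P_\theta^n$ is contiguous with respect to $P^n_{\theta+n^{-1}\circ v}$. Condition (R.3) asks this only for some open set of $v$, so it allows a support with a moving endpoint.
\item The ratio $p_\alpha(x)/p_B(x)$ is the factor by which one observation multiplies a uniform prior on $B$. Under (R.1) the supremum in (C) is always $O(t)$. Condition (C) says that, up to a mass $o(t)$, the function $\alpha\mapsto p_\alpha(x)$ is at most $K$ times its average. This is the reverse H\"older condition $RH_\infty$ of harmonic analysis \cite{CN}.
\item By convexity, (C) holds if $D_K(P_\alpha,P_\theta)=o(\|\alpha-\theta\|)$ uniformly. This covers models with bounded likelihood ratios, and regular models that are continuously differentiable in quadratic mean.
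\end{enumerate}}
\end{remark}

\begin{theorem}\label{T1}{\rm Under (R.1), $\widehat\Pi_n$ and $\widehat\alpha_n$ are robust. If moreover (C) holds and $\Gamma$ is large enough, then
\[
\sup_\theta\E_\theta\TV(\widehat\Pi_n,\Pi_n)\longrightarrow0\qquad\text{and}\qquad\sup_\theta\E_\theta|n\circ(\widehat\alpha_n-\overline\theta_n)|^2\longrightarrow0 .
\]}
\end{theorem}

\noindent The main result is that no other method succeeds where this one fails.

\begin{theorem}\label{T2}{\rm Under (R.1--3) the following statements are equivalent.
\begin{enumerate}
\item[(a)] There is a robust and efficient posterior.
\item[(b)] There is a robust and efficient estimator.
\item[(c)] There are an efficient posterior $\Pi_n^*$ and a constant $C$ such that, for all $n$, all $\theta$ and an i.i.d.\ sample from any law $Q$,
\[
\E\int\|\alpha-\theta\|\,\Pi_n^*(\mathrm d\alpha)\le C\big(\TV(Q,P_\theta)+1/n\big).
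\]
\item[(d)] Condition (C) holds.
\end{enumerate}}
\end{theorem}

\noindent We first apply this to location families $p_\theta=f(\cdot-\theta)$ with power singularities, of the kind studied in \cite[Chapters V and VI]{IH}. Let $f$ vanish outside an interval $(l,r)$, possibly unbounded, and be positive inside it except perhaps at its \emph{singular points} $x_k\in[l,r]$. These form a finite nonempty subset of $\R$. For a common $\gamma\in(-1,1)$ and small $y\ne0$ we assume
\[
f(x_k+y)=f_k(y)g_k(y),\qquad f_k(y)=\big(c_k^-\mathbf 1_{y<0}+c_k^+\mathbf 1_{y>0}\big)|y|^\gamma,
\]
where $g_k$ is Lipschitz, $g_k(0)=1$, and $f_k$ is not almost everywhere constant. Away from the singular points $\sqrt f$ is locally absolutely continuous, and its derivative is square integrable outside every neighbourhood of them.

\begin{corollary}\label{C1}{\rm In this location family, a robust and efficient posterior, or estimator,
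\begin{enumerate}
\item[(i)] exists if and only if $\gamma\ge0$, when neither $l$ nor $r$ is singular;
\item[(ii)] never exists when exactly one of $l,r$ is singular;
\item[(iii)] always exists when both are singular.
\end{enumerate}}
\end{corollary}

\noindent Thus interior jumps and zeros are harmless, while interior poles are not. The shifted exponential law and the shifted gamma laws of shape less than $2$ fall under (ii). The shifted uniform law falls under (iii) although it violates (C), so (R.3) cannot be dropped from Theorem \ref{T2}.

\medskip
\noindent Next let $X=(U,Y)$, where $U$ is uniform on $[0,1]$ and
\[
Y=\mu_0\mathbf 1_{U\le\tau}+\mu_1\mathbf 1_{U>\tau}+\xi .
\]
The error $\xi$ is independent of $U$ and has a known positive density $g$ with finite Fisher information. The parameter $(\mu_0,\mu_1,\tau)$ ranges over a compact box on which $\mu_0<\mu_1$ and $0<\tau<1$.

\begin{corollary}\label{C2}{\rm In this threshold regression, a robust and efficient posterior, or estimator, exists if and only if $\log\{g(y-\mu_1)/g(y-\mu_0)\}$ is bounded in $(y,\mu_0,\mu_1)$. This holds for Laplace, logistic and Student errors, and fails for Gaussian errors.}
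\end{corollary}

\noindent Finally we return to the selection of $\phi$. Say that a posterior has \emph{bounded influence} if replacing one observation multiplies its density by a factor in $[\Delta^{-1},\Delta]$, with $\Delta$ independent of $n$. This is true of the $\rho$-posterior, and of every $\phi$-posterior with bounded $\psi$ and a nonrandom escort.

\begin{proposition}\label{P1}{\rm In case (i) of Corollary \ref{C1} with $0<\gamma<1$, no posterior with bounded influence is efficient.}
\end{proposition}

\section{Concluding remarks}\label{S4}

\noindent Whether robustness costs efficiency is a property of the model, and it can be read from the likelihood of one observation. The obstruction is simple to describe. In a non-regular model a few observations carry a fixed share of the information. An efficient procedure has to trust them, and therefore also has to trust outliers that imitate them. Condition (C) limits the harm that such outliers can do.

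\medskip
\noindent The negative results concern full efficiency. The estimator equal to $\overline\theta_n$ when $n\|\overline\theta_n-\widetilde\theta_n\|\le R$, and to $\widetilde\theta_n$ otherwise, is robust, and by Lemma \ref{L1} below the left side of (\ref{effest}) is $O(e^{-cR})$. Its constant $C$ in (\ref{robust}) grows with $R$.

\medskip
\noindent Two matters are not settled here. Apart from Corollary \ref{C1}(iii), we do not treat models that violate (R.3). Also, the trimmed posterior was designed to work whenever any procedure does, and we make no claim about the cost of computing it.

\section{Proofs}\label{S5}

\noindent The letters $c,C$ denote positive constants that may depend on the model, the prior and $\Gamma$, and may change from line to line. A ball of radius $t\le1$ centred in $\Theta$ has prior mass of order $t^\beta$. We use $\TV(P^n,Q^n)\le\sqrt n\,H(P,Q)$, $H^2\le2\TV$, the joint convexity of $H^2$ and of $D_K(P,Q)=\max_{0\le\chi\le1}(P\chi-KQ\chi)$, and
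\begin{equation}\label{chain}
D_K(P,Q)\le\frac K{K-1}H^2(P,Q),\qquad D_{KK'}(P,Q')\le D_K(P,Q)+KD_{K'}(Q,Q').
\end{equation}
Both inequalities in (\ref{chain}) hold for the integrands. Since $p-q=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2$, every bounded function $w$ satisfies
\begin{equation}\label{CM}
|Pw-Qw|\le2H(P,Q)(Qw^2)^{1/2}+H^2(P,Q)\sup|w| .
\end{equation}
We also use a device from \cite{Walker}. Let $F_\alpha\ge0$ and let $\mu$ be a probability measure. If $Q_i\sqrt F\le r_i$ for every mixture $F$ of the $F_\alpha$, then
\begin{equation}\label{mix}
\E\Big(\int\prod_iF_\alpha(X_i)\,\mu(\mathrm d\alpha)\Big)^{1/2}\le\prod_ir_i .
\end{equation}
Indeed the integral equals $\prod_iF^{(i)}(X_i)$, where $F^{(i)}$ is a mixture determined by $X_1,\dots,X_{i-1}$.

\subsection{Proof of Theorem \ref{T1}}

\noindent We need three lemmas. The first is classical in substance \cite{IH,LeCam,Birge}. The third adapts a stopping argument from the theory of weights \cite{CF}. Put $Z(\alpha):=\prod_i(p_\alpha/p_\theta)(X_i)$.

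\begin{lemma}\label{L1}{\rm Under (R.1), $\widetilde\theta_n$ is robust. Moreover, for all $\theta$, $R\ge1$ and $0<b\le1$,
\begin{gather}
\E_\theta\Pi_n\{n\|\alpha-\theta\|>R\}\le Ce^{-cR},\label{tail}\\
P_\theta^n\Big\{n^\beta\int_{n\|\alpha-\theta\|\le b}Z\dd\pi<cb^\beta\Big\}\le C\sqrt b.\label{small}
\end{gather}}
\end{lemma}

\begin{lemma}\label{L2}{\rm Under (C), for every $A>0$ there is $K_A$ such that $D_{K_A}(P_\alpha,P_B)=o(t)$, uniformly over $t$-boxes $B$ and $\alpha\in\Theta$ at distance at most $At$ from $B$.}
\end{lemma}

\begin{lemma}\label{L3}{\rm Let $B\subset W$ be dyadic, of level in $[j_n-L,j_n+L]$, and let $G$ be the geometric mean of $p_I$ over the cells $I\subset B$. At every point admissible for $W$,
\[
0\le\log\frac{p_B}{G}\le C\avg_{I\subset B}\Big(\sqrt{p_I/p_B}-1\Big)^2\le2C .
\]}
\end{lemma}

\noindent\emph{Robustness.} By Lemma \ref{L1} we may assume that $L_n$ exists. Fix $\theta$. If the selected window does not contain $\theta$, then $\|\widetilde\theta_n-\theta\|\ge2^{L-j_n}/4$. All its points then satisfy $\|\alpha-\theta\|\le C\|\widetilde\theta_n-\theta\|$, and Lemma \ref{L1} covers this case. At most $3^d$ windows contain $\theta$. It is thus enough to prove (\ref{robust}) for $\Pi_n^W$, with $W\ni\theta$ fixed.

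Let $\mathcal A$ be the admissible set of $W$, let $B_j$ be the dyadic box of level $j$ containing $\theta$, and put $P_0:=P_{I(\theta)}$. Let $k\ge3$ be an integer to be chosen. Consider a nonempty shell
\[
\{\alpha\in W:\ \rho<\|\alpha-\theta\|\le2\rho\},\qquad\rho=2^{-\ell},\quad\ell\le j_n-k .
\]
Since $W$ has diameter at most $9\cdot2^{L-j_n}$, the level $j:=\ell+k$ lies in $[j_n-L,j_n]$. The number of dyadic boxes $A\subset W$ of level $j$ that meet the shell is bounded in terms of $k$. Fix one of them. Let $B=B_j$, let $G$ be as in Lemma \ref{L3}, and put $F_I:=p_I/G$ on $\mathcal A$ and $F_I:=1$ elsewhere. Bounding the normalizing constant below by the contribution of $B$, and using the inequality between arithmetic and geometric means, we get
\begin{equation}\label{boxmass}
\Pi_n^W(A)\le C\avg_{I\subset A}\prod_{i=1}^nF_I(X_i).
\end{equation}

A mixture $F$ of these $F_I$ equals $q/G$ on $\mathcal A$, where $q$ is a mixture of the $p_I$, $I\subset A$. In this paragraph the constants do not depend on $k$. By Lemma \ref{L3} and (\ref{adm}), $p_0\le CG$ on $\mathcal A$, and
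\[
\int_{\mathcal A}(\sqrt{p_B}-\sqrt G)^2\le\int_{\mathcal A}(p_B-G)\le\int_{\mathcal A}p_B\log\frac{p_B}G\le C\avg_{I\subset B}H^2(P_I,P_B)\le C2^{-k}\rho .
\]
By (\ref{Ln}), each of $p_0$, $p_B$, $q$ gives mass at most $1/n\le2^{-k}\rho$ to $\mathcal A^c$. With (R.1) and the triangle inequality, this gives for large $k$
\[
\int_{\mathcal A}(q-G)\le C2^{-k}\rho,\qquad\int_{\mathcal A}(\sqrt{p_0}-\sqrt G)^2\le C2^{-k}\rho,\qquad c\rho\le\int_{\mathcal A}(\sqrt q-\sqrt G)^2\le C\rho .
\]
On $\mathcal A$ we have the identity
\[
p_0(\sqrt F-1)=\tfrac12(q-G)-\tfrac12(\sqrt q-\sqrt G)^2+\frac{p_0-G}{\sqrt G}(\sqrt q-\sqrt G),
\]
and $|p_0-G|/\sqrt G\le C|\sqrt{p_0}-\sqrt G|$. By the Cauchy--Schwarz inequality we can therefore fix $k$ so that
\[
P_0(\sqrt F-1)\le-c\rho,\qquad P_0(\sqrt F-1)^2\le C\rho .
\]

The function $F$ is bounded by a constant. Indeed, with $\ell'=\max(\ell,j_n-L)$, (\ref{adm}) gives $q\le\Gamma p_{B_{\ell'}}$ and $p_{B_{i-1}}\le\Gamma p_{B_i}$ for $\ell'<i\le j$, so that $q\le\Gamma^{k+1}p_B\le CG$ on $\mathcal A$. Now (\ref{CM}) and $H^2(P_0,P_\theta)\le C/n$ yield
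\[
Q_i\sqrt F\le1-c\rho+CH^2(Q_i,P_\theta)+C/n .
\]
By (\ref{mix}) and (\ref{boxmass}), $\E\,\Pi_n^W(A)\le\E\,\Pi_n^W(A)^{1/2}\le Ce^{-cn\rho+CS}$. The points of $W$ outside all the shells satisfy $n\|\alpha-\theta\|\le C$. Summing over boxes and shells proves (\ref{robust}), with a smaller $c$.

\medskip
\noindent\emph{Efficiency.} Assume (C) and take $\Gamma\ge2K_{20}$. Fix $L$. For each pair $(I',B)$ occurring in (\ref{adm}), the set $E=\{p_{I'}>\Gamma p_B\}$ satisfies $P_{I'}(E)\le2D_{\Gamma/2}(P_{I'},P_B)=o(1/n)$, by Lemma \ref{L2}. For any other cell $I$ of the window, the same lemma with $A=9\cdot4^L$ gives
\[
P_I(E)\le K_AP_{I'}(E)+D_{K_A}(P_I,P_{I'})=o(1/n).
\]
These bounds are uniform, and the number of pairs in a window is bounded in terms of $L$. Outside the sets $E$, if one of the $p_I$ vanishes then all of them do, and such points form a $P_I$-null set. Hence (\ref{Ln}) holds for large $n$, and $L_n\to\infty$.

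The following limits are uniform in $\theta$. We have $\sup_\alpha\TV(P_\alpha^n,P_{I(\alpha)}^n)\le C2^{-L_n/2}\to0$. Fix $R\ge1$ and let $V=\{\alpha:n\|\alpha-\theta\|\le R\}$. By (\ref{Ln}), applied to the windows containing $\theta$, and by Lemma \ref{L1}, the selected window contains $V$ and no observation is discarded, with $P^n_\theta$-probability tending to one. On this event $\widehat\Pi_n(\cdot\,|V)$ is proportional to $Z'\pi$, where $Z'(\alpha)=\prod_i(p_{I(\alpha)}/p_\theta)(X_i)$. Moreover
\[
\E_\theta\,n^\beta\int_V|Z-Z'|\dd\pi\le CR^\beta2^{-L_n/2}\longrightarrow0 .
\]
With (\ref{small}), this shows that $\TV(\widehat\Pi_n(\cdot\,|V),\Pi_n(\cdot\,|V))\to0$ in probability. By (\ref{robust}) and (\ref{tail}), both posteriors give expected mass at most $Ce^{-cR}$ to $V^c$. Since $R$ is arbitrary, $\widehat\Pi_n$ is efficient.

\medskip
\noindent\emph{The mean.} Let $\Pi_n^*$ be any robust posterior and $T_n$ its mean. The function $y\mapsto\exp\{c\max(|y|,y_0)^{\kappa_j}\}$ is convex for large $y_0$. Jensen's inequality in each coordinate shows that $T_n$ is robust. By (\ref{robust}) and (\ref{tail}), the expected fourth moments of $n\circ(\alpha-\theta)$ under $\Pi_n^*$ and $\Pi_n$ are bounded when the sample has law $P_\theta^n$. Two applications of the Cauchy--Schwarz inequality give
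\begin{equation}\label{means}
\E_\theta|n\circ(T_n-\overline\theta_n)|^2\le C\big(\E_\theta\TV(\Pi_n^*,\Pi_n)\big)^{1/2},
\end{equation}
which completes the proof.

\subsection*{Proof of Lemma \ref{L1}}

\noindent Let $F=(p_\alpha+3p_{\alpha'})/(3p_\alpha+p_{\alpha'})$. Then
\[
P_\alpha F=1-\frac12\int\frac{(p_{\alpha'}-p_\alpha)^2}{3p_\alpha+p_{\alpha'}}\le1-\frac16H^2(P_\alpha,P_{\alpha'}).
\]
Write $\sqrt F-1=\frac12(F-1)-\frac12(\sqrt F-1)^2$ and apply (\ref{CM}) to $\sqrt F-1$. This gives
\[
Q_i\sqrt F\le1-\tfrac1{12}H^2(P_\alpha,P_{\alpha'})+3H^2(Q_i,P_\alpha).
\]
Take $\alpha$ in the grid with $\|\alpha-\theta\|\le1/n$. By Markov's inequality, $\alpha'$ beats $\alpha$ with probability at most $Ce^{-cn\|\alpha'-\alpha\|+CS}$. Of any two grid points one beats the other, so $\|\widetilde\theta_n-\alpha\|\le\max\{r(\alpha),r(\widetilde\theta_n)\}=r(\alpha)$. Summing over $\alpha'$ proves (\ref{robust}).

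Since $\E_\theta|Z(\alpha)-1|\le C\sqrt{n\|\alpha-\theta\|}$, Markov's inequality gives (\ref{small}). By (R.1), each shell $\{\rho<\|\alpha-\theta\|\le2\rho\}$ splits into a bounded number of sets $A$ such that every mixture over $A$ is at squared Hellinger distance at least $c\rho$ from $P_\theta$. By (\ref{mix}), $\E_\theta(\int_AZ\dd\pi)^{1/2}\le\pi(A)^{1/2}e^{-cn\rho}$. Summing, we obtain
\begin{equation}\label{numer}
\E_\theta\Big(n^\beta\int_{n\|\alpha-\theta\|>R}Z\dd\pi\Big)^{1/2}\le Ce^{-cR}.
\end{equation}
The left side of (\ref{tail}) is therefore at most $C\sqrt b+Cb^{-\beta/2}e^{-cR}$. Take $b=e^{-cR/\beta}$.

\subsection*{Proof of Lemma \ref{L2}}

\noindent Let $B',B''\subset\Theta$ be translates of $B$ with $|B'\setminus B''|\le|B|/(2K)$. Then
\[
p_{B'}\le p_{B''}+\tfrac12p_{B'}+\frac1{|B|}\int_{B'}(p_\alpha-Kp_{B'})_+\dd\alpha ,
\]
so $D_2(P_{B'},P_{B''})=o(t)$ by (C). A translate of $B$ containing $\alpha$ can be moved to $B$, inside $\Theta$, in a number of such steps bounded in terms of $A$ and $K$. Apply (C) to the first box, and then (\ref{chain}) repeatedly.

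\subsection*{Proof of Lemma \ref{L3}}

\noindent Fix the admissible point and normalize so that $p_B=1$ and $|B|=1$. For $s\le1/4$ let $U_s$ be the union of the dyadic boxes $A\subset B$, down to the cells, with $p_A<s$. Let $A$ be a maximal one. Its parent has mean at least $s$, so $p_A\ge s/\Gamma$ by (\ref{adm}). With $s'=s/(2\Gamma)$, the set $A\cap U_{s'}$ is a disjoint union of boxes of mean at most $p_A/2$. All the cells of $A$ satisfy $p_I\le\Gamma p_A$. Hence
\[
p_A|A|\le\tfrac12p_A|A|+\Gamma p_A|A\setminus U_{s'}| .
\]
Summing over $A$ gives $|U_{s/(2\Gamma)}|\le(1-\frac1{2\Gamma})|U_s|$. By iteration, and then by Markov's inequality in each maximal box of $U_{1/4}$,
\[
\avg_{I\subset B}\Big(\log\frac1{4p_I}\Big)_+\le C|U_{1/4}|\le C\avg_{I\subset B}\mathbf 1\{p_I<\tfrac12\}\le C\avg_{I\subset B}(\sqrt{p_I}-1)^2 .
\]
Finally, $\log(1/G)=\avg_I\phi_0(p_I)$, and $\phi_0(y)\le C(\sqrt y-1)^2+(\log\frac1{4y})_+$ for all $y>0$. The last inequality of the lemma follows from $(\sqrt y-1)^2\le y+1$.

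\subsection{Proof of Theorem \ref{T2}}

\noindent By Theorem \ref{T1}, (d) implies (a). Statement (a) implies (b) by the argument leading to (\ref{means}), and implies (c) by Jensen's inequality. It remains to derive (C) from (b) or from (c). The statistical part of the argument is the following lemma.

\begin{lemma}\label{L4}{\rm Assume (R.1--2), and (b) or (c). For every $\eta\in(0,1]$ there is $a>0$ with the following property. If $e_\theta(M,\delta_v)<a$, then
\[
\inf_\nu e_\theta(K_0,\nu)=0,
\]
where $\nu$ ranges over the finitely supported probability measures on $\{u:\|u+v\|\le\eta\}$, and $K_0$ depends on $\eta$, $M$ and $v$ but not on $\theta$.}
\end{lemma}

\noindent\emph{Step 1: $\mathcal C_\theta=\R^d$.} By (R.2) and (\ref{chain}), $\mathcal C_\theta$ is stable under addition and under the dilations $v\mapsto s\circ v$. By (R.3) it contains a closed ball, of centre $v$ and radius $\eta\le1$. Apply Lemma \ref{L4} to $2v\in\mathcal C_\theta$. Given $\epsilon>0$, we obtain $\nu$ with $e_\theta(K_0,\nu)\le\epsilon$ whose atoms $u$ all satisfy $-v-u\in\mathcal C_\theta$. By (\ref{chain}) and convexity,
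\[
e_\theta(K_0K',\delta_{-v})\le\epsilon+K_0\sum_u\nu\{u\}\,e_\theta(K',\delta_{-v-u}).
\]
Letting $K'\to\infty$ and then $\epsilon\to0$ shows that $-v\in\mathcal C_\theta$. So $\mathcal C_\theta$ contains a ball around $0$, and by dilation it is $\R^d$.

By (R.2), the functions $\theta\mapsto e_\theta(M,\delta_v)$ are continuous. They decrease to $0$ as $M\to\infty$, hence uniformly by Dini's theorem. Thus for every $v$ and $\eta$ the conclusion of Lemma \ref{L4} holds with one $K_0$ for all $\theta$.

\medskip
\noindent\emph{Step 2: from $\nu$ to the uniform distribution.} We know nothing about $\nu$ beyond the location of its support. We obtain a bounded density by composing $d$ such measures at random scales.

Let $\zeta\le1/(16d)$ be a small constant. Let $N_i$ be the set of $y\in\R^d$ with $y_i\in[\frac18,\frac18+2\zeta]$ and all other coordinates in $[0,2\zeta]$. For $y^{(i)}\in N_i$, the map
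\[
(s_1,\dots,s_d)\longmapsto\sum_is_i\circ y^{(i)}
\]
sends $[\frac12,1]^d$ into $[0,\frac14]^d$. Its Jacobian matrix has diagonal entries at least $c$ and other entries $O(\zeta)$. For small $\zeta$ the symmetric part of this matrix is uniformly positive definite. The map then has a Lipschitz inverse, and it carries the uniform law to a law with density at most a constant $C_1\ge1$.

For a sign vector $\sigma\in\{-1,1\}^d$, acting coordinatewise, the set $\sigma N_i$ contains a ball. By Step 1 there is one $K_0$ such that, for all $\theta$, $\epsilon>0$, $\sigma$ and $i$, some finitely supported $\nu_i^\sigma$ on $\sigma N_i$ satisfies $e_\theta(K_0,\nu_i^\sigma)<\epsilon$.

Fix $\theta$ and $\epsilon$. Let $B$ be a $t$-box and $\alpha\in B$, and choose $\sigma$ so that $\alpha+t\circ\sigma[0,\frac14]^d$ lies in the closure of $B$. Take independent $Y_i\sim\nu_i^\sigma$ and $s_i$ uniform on $[\frac12,1]$. Put $\alpha_0=\alpha$ and $\alpha_i=\alpha_{i-1}+(ts_i)\circ Y_i$, and let $P^{(i)}=\E P_{\alpha_i}$. By convexity and (R.2), $D_{K_0}(P^{(i-1)},P^{(i)})\le\epsilon t$ when $(\alpha,t)$ is close to $(\theta,0)$. The law of $\alpha_d$ has density at most $C_1t^{-\beta}\le C_1/|B|$, so $P^{(d)}\le C_1P_B$. With $K=C_1K_0^d$, (\ref{chain}) gives
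\[
D_K(P_\alpha,P_B)\le dK_0^d\,\epsilon t .
\]
Neither $K$ nor $K_0$ depends on $\theta$ or $\epsilon$. Since $\Theta$ is compact, (C) follows.

\subsection*{Proof of Lemma \ref{L4}}

\noindent The constants are chosen in the following order. First $a\in(0,1]$ is taken small in terms of $\eta$ and of the constants in (b) or (c). Then $K_0>5$ is chosen in (\ref{K0}) below. Suppose, for a contradiction, that $e_\theta(K_0,\nu)>\epsilon>0$ for all finitely supported $\nu$ on $U:=\{u:\|u+v\|\le\eta\}$. We write $C_\epsilon$ and $O_\epsilon$ for bounds that may depend on everything fixed so far. Next a large number $N$ is fixed, and finally $n\to\infty$.

Put $t=N/n$. Let $\theta_n\to\theta$ be a sequence whose distance to the boundary of $\Theta$ is of larger order than $1/n$, and write
\[
P_0:=P_{\theta_n},\qquad\tau:=\theta_n-t\circ v,\qquad B:=\theta_n+t\circ U=\{\alpha:\|\alpha-\tau\|\le\eta t\}.
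\]
We shall perturb $P_\tau$ slightly, in such a way that the Bayes posterior leaves $B$ while the sample remains plausible under $P_0$.

\medskip
\noindent Part (i): \emph{the outliers.} Let $u_1,\dots,u_J$ be a finite net of $U$. Every probability vector $\nu$ on the net satisfies $\nu\le2\nu'$ for some $\nu'$ in a fixed finite set: round the weights up to multiples of $1/J$ and normalize. Hence, by (R.2), for large $n$ and all such $\nu$,
\[
\max_{0\le\chi\le1}\Big(P_0\chi-\frac{K_0}2P_{\theta_n+t\circ\nu}\chi\Big)\ge D_{K_0}(P_0,P_{\theta_n+t\circ\nu'})\ge\epsilon t .
\]
The tests $\chi$ form a convex weak$^*$ compact set, so by the minimax theorem one test works for all $\nu$. Multiplying it by a number at most $1$, we get $P_0\chi=\epsilon t$ and $P_{\theta_n+t\circ u_i}\chi\le2\epsilon t/K_0$ for all $i$. If the net is fine enough in terms of $\epsilon/K_0$, the inequality $D_2\le2H^2$ and (R.1) give
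\begin{equation}\label{test}
P_\alpha\chi\le5\epsilon t/K_0\qquad\text{for all }\alpha\in B .
\end{equation}

\noindent Part (ii): \emph{the perturbed law.} For large $n$, $z:=\int\min(p_\tau,Mp_0)=1-D_M(P_\tau,P_0)\ge1-at$. Define the probability densities
\[
p':=\frac{\min(p_\tau,Mp_0)}z,\qquad p'':=\frac{\chi p_0}{\epsilon t},\qquad p:=(1-at)p'+at\,p'' .
\]
Then $\TV(P,P_\tau)\le2at$ and $H^2(P,P_\tau)\le4at$. The ratio $\omega=p/p_0$, set to $0$ where $p_0=0$, is at most $M+1/\epsilon$. Thus $P_0(\omega-1)^2\le C_\epsilon H^2(P,P_0)\le C_\epsilon t$. By the Cauchy--Schwarz inequality, every statistic $\Phi$ with values in $[0,1]$ satisfies
\begin{equation}\label{contig}
P^n\Phi\le\big(e^{C_\epsilon N}P_0^n\Phi\big)^{1/2}.
\end{equation}

\noindent Part (iii): \emph{the Bayes posterior under $P^n$.} Let $Z(\alpha)=\prod_i(p_\alpha/p_0)(X_i)$ and let $\alpha\in B$. We have $p'/p_0\le2M$, and $H^2(P',P_0)$ and $H^2(P_\alpha,P_0)$ are at most $C(1+\|v\|)t$. Applying (\ref{CM}) to $p'/p_0-1$ gives $P'(p_\alpha/p_0)\le1+C_2t$, where $C_2$ depends only on $M$, $v$ and the model. By (\ref{test}), $P''(p_\alpha/p_0)\le5/K_0$. The constant $K_0$ is defined by
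\begin{equation}\label{K0}
\frac a2\log\frac{K_0}5=C_2+2 .
\end{equation}
The number $k$ of observations drawn from $P''$ is binomial with mean $aN$, so $k\ge aN/2$ with probability at least $1-4/(aN)$. Given such a $k$, $Z(\alpha)$ has expectation at most $e^{C_2N}(5/K_0)^k\le e^{-2N}$. Hence $\int_BZ\dd\pi\le Ce^{-N}t^\beta$ with probability at least $1-4/(aN)-e^{-N}$.

Now let $\|\alpha-\theta_n\|\le t/N^4$. By (\ref{CM}) applied to $\omega-1$, and by the bound on $\omega$,
\[
P\Big(\frac{p_\alpha}{p_0}\Big)=1+O_\epsilon\Big(\frac t{N^2}\Big),\qquad P\Big(\sqrt{\frac{p_\alpha}{p_0}}-1\Big)^2=O_\epsilon\Big(\frac t{N^4}\Big).
\]
So $P\sqrt{p_\alpha/p_0}=1+O_\epsilon(t/N^2)$, and both $Z(\alpha)$ and $\sqrt{Z(\alpha)}$ have expectation $1+O_\epsilon(1/N)$. It follows that $\E|Z(\alpha)-1|=O_\epsilon(N^{-1/2})$. Therefore $\int Z\dd\pi\ge c(t/N^4)^\beta$ with probability $1-O_\epsilon(N^{-1/2})$. For $N$ large, and then $n$ large, we conclude that
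\begin{equation}\label{expel}
\E\,\Pi_n(B)\le\tfrac1{10},\qquad\E\,\Pi_n\{\|\alpha-\theta_n\|>Rt\}\le\tfrac1{10}.
\end{equation}
The second bound comes from (\ref{tail}) and (\ref{contig}), with a constant $R$ that does not depend on $N$.

\medskip
\noindent Part (iv): \emph{conclusion under (c).} By efficiency, (\ref{contig}) and (\ref{expel}), $\E\,\Pi_n^*(B)\le1/5$ for large $n$. The inequality in (c), at $Q=P$ and at the parameter $\tau$, gives $\frac45\eta\le C(2a+1/N)$. This is false for small $a$ and large $N$.

\medskip
\noindent Part (v): \emph{conclusion under (b).} The posterior mean could lie near $\tau$ even though the posterior avoids $B$. We exclude this by adding observations. Let $m=\lceil m_0/t\rceil$. Given $X=(X_1,\dots,X_n)$, draw $\alpha$ from $\Pi_n$ and then $Y$ from $P_\alpha^m$. Compute $T=T_{n+m}$ and $\overline\theta=\overline\theta_{n+m}$ from $(X,Y)$. Since $\overline\theta=\E(\alpha\,|\,X,Y)$, Lemma \ref{L1} gives
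\[
\E|m\circ(\overline\theta-\alpha)|^2\le\E|m\circ(\widetilde\theta_m(Y)-\alpha)|^2\le C .
\]
We can thus fix $m_0$, in terms of $\eta$ only, so that $\|\overline\theta-\alpha\|\le\eta t/16$ with probability at least $9/10$.

Let $h_n(\theta')$ be the probability that $\|T-\overline\theta\|>\eta t/16$ when $X\sim P_{\theta'}^n$. If $\theta'$ is drawn from $\pi$, then $(X,Y)$ has the prior predictive law of $n+m$ observations. So (\ref{effest}) gives $\int h_n\dd\pi\to0$ for fixed $N$. We may therefore choose the sequence $\theta_n$ so that also $h_n(\theta_n)\to0$. By (\ref{contig}), the same event has probability tending to zero when $X\sim P^n$.

Combine these facts with (\ref{expel}) and the triangle inequality for $\|\cdot\|^{1/2}$. For $X\sim P^n$ and large $n$, with probability at least $6/10$,
\[
\|T-\tau\|>\eta t/4\qquad\text{and}\qquad\|\alpha-\theta_n\|\le Rt .
\]
By (R.1), the ball $\{\|\alpha-\theta_n\|\le Rt\}$ contains points $\alpha_1,\dots,\alpha_{J'}$ such that each $P_\alpha^m$ with $\alpha$ in the ball is within $1/10$ in total variation of some $P_{\alpha_j}^m$. Their number $J'$ depends on $R$ and $m_0$, but not on $N$ or $n$. Consequently
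\begin{equation}\label{half}
\sum_{j=1}^{J'}\big(P^n\otimes P_{\alpha_j}^m\big)\{\|T-\tau\|>\eta t/4\}\ge\frac12 .
\end{equation}
Under each of these laws the observations are independent, and the sum $S$ in (\ref{robust}), taken at $\tau$, is at most $4aN+C_\epsilon$. Let $c_*,C_*$ be the constants of $T_n$ in (\ref{robust}), and take $a\le c_*\eta/(32C_*)$. By Markov's inequality, the left side of (\ref{half}) is at most $C_\epsilon e^{-c_*\eta N/8}$. This is a contradiction for large $N$.

\subsection{Proof of Corollary \ref{C1}}

\noindent Let $\kappa_1=1+\gamma$ and $s=t^{1/(1+\gamma)}$, and consider shifts $su$ with $u$ bounded. For large $R$, the points $x$ with $|x-x_k|>Rs$ for all $k$ contribute to $\int(\sqrt{f(x-su)}-\sqrt{f(x)})^2\dd x$ at most
\[
Cs^2\int_{\min_k|x-x_k|>Rs/2}\big((\sqrt f)'\big)^2\le C\big(s^2+tR^{\gamma-1}\big).
\]
By the pointwise form of (\ref{chain}), their contribution to $D_K$ obeys the same bound. Near $x_k$ we have $s^{-\gamma}f(x_k+sy)=f_k(y)(1+o(1))$, uniformly for bounded $y$. Let $t\to0$ and then $R\to\infty$. We find that $t^{-1}H^2(P_\theta,P_{\theta+s})$ has a finite positive limit, which gives (R.1) because $H^2$ is continuous and positive for nonzero shifts. We also find that
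\[
t^{-1}D_K(P_\theta,P_{\theta+t\circ\nu})\longrightarrow\sum_k\int(f_k-Kf_k*\nu)_+ ,
\]
uniformly over the probability measures $\nu$ on a bounded set. This gives (R.2). Letting $K\to\infty$, we see that $v\in\mathcal C_\theta$ for all $v>0$ if $l$ is not singular, and for all $v<0$ if $r$ is not singular. So (R.3) holds in cases (i) and (ii).

If $\gamma\ge0$ and all $c_k^\pm$ are positive, the supremum of $f_k$ on any interval is at most a constant times its average, and (C) holds. Otherwise, take $\nu$ uniform on $[0,1]$. If $\gamma<0$, then $f_k$ is unbounded while $f_k*\nu$ is bounded. If $c_k^-=0$, then $f_k*\nu(y)=o(f_k(y))$ as $y\downarrow0$, and the case $c_k^+=0$ is symmetric. In each of these cases the limit above is positive for every $K$, and (C) fails. Theorem \ref{T2} gives (i) and (ii).

In case (iii), use $\Pi_n$ when its normalizing constant is finite and positive, and the point mass at $\widetilde\theta_n$ otherwise. This posterior is efficient. For $s\le1$, the inequality $D_2\le2H^2$ gives
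\[
Q_i(X<l+\theta+s)\ge\tfrac12P_\theta(X<l+\theta+s)-H^2(Q_i,P_\theta)\ge cs^{1+\gamma}-H^2(Q_i,P_\theta).
\]
One such observation makes the likelihood vanish on $\{\alpha\ge\theta+s\}$. Hence $\Pi_n$ charges this set with probability at most $\exp(S-cns^{1+\gamma})$. The endpoint $r$ controls the other side. The posterior is therefore robust, and its mean is robust and efficient by the argument leading to (\ref{means}).

\subsection{Proof of Corollary \ref{C2}}

\noindent Conditioning on $U$ shows that (R.1) holds with exponents $(2,2,1)$. Let $\nu$ be supported in a fixed bounded set, and put $g_i=g(\cdot-\mu_i)$ and $F(z)=\nu\{u:u_3<z\}$. Outside a strip $|U-\tau|\le Ct$, the densities differ only by shifts of order $\sqrt t$ in $y$. By differentiability in quadratic mean, this region contributes $o(t)$ to $D_K$. In the strip put $U=\tau+tz$. Since translation is continuous in $L^1$, we obtain, uniformly in $\nu$,
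\[
t^{-1}D_K(P_{\theta'},P_{\theta'+t\circ\nu})\longrightarrow\iint\Big(g_0\mathbf 1_{z\le0}+g_1\mathbf 1_{z>0}-K\big[(1-F(z))g_0+F(z)g_1\big]\Big)_+\dd y\dd z
\]
as $(\theta',t)\to(\theta,0)$. This gives (R.2), and $\mathcal C_\theta=\R^3$ because $g>0$.

If $K^{-1}\le g_1/g_0\le K$ for all parameters, the limit vanishes and (C) holds. If $g_1/g_0$ exceeds $K$ somewhere, take $\nu$ uniform on a unit cube containing $0$ whose third side is $[0,1]$. Then $F(z)\to0$ as $z\downarrow0$, and the limit is positive. The ratio $g_0/g_1$ is handled symmetrically. So (C) fails when the log-ratio is unbounded, and Theorem \ref{T2} applies.

\subsection{Proof of Proposition \ref{P1}}

\noindent Let $\theta=1/2$, $s=n^{-1/(1+\gamma)}$ and $\epsilon\le1/2$, and put $A=\theta+s[1,1+\epsilon]$ and $A'=\theta+s[2,3]$. Let $X\sim P_\theta^n$. Obtain $X'$ by replacing a uniformly chosen coordinate of $X$ with a point $y$ uniform on $x_1+A$. The density of $y$ is at most $(Cn/\epsilon)p_\theta$. So the likelihood ratio of $X'$ with respect to $X$ has second moment at most $1+C/\epsilon$, and the law of $X'$ is contiguous with respect to that of $X$.

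Here $\mathcal C_\theta=\R$, so by contiguity \cite{OvZ} each $Z(\theta+su)$ is bounded away from zero in probability. By (\ref{numer}) and $\E_\theta Z\le1$, $n^\beta\int Z\dd\pi$ is bounded in probability. By Fubini's theorem, $\Pi_n(A)$ and $\Pi_n(A')$ are then bounded away from zero in probability, for $X$ and hence for $X'$.

The likelihood of $y$ is at most $C(\epsilon s)^\gamma$ on $A$ and at least $cs^\gamma$ on $A'$. The likelihood ratios of the removed observation tend to $1$ on $A\cup A'$. Passing from $X$ to $X'$ thus multiplies the odds $\Pi_n(A)/\Pi_n(A')$ by at most $C\epsilon^\gamma$, with probability tending to one. The odds of an efficient posterior are asymptotically the same, for both samples. Bounded influence would require $C\epsilon^\gamma\ge\Delta^{-2}$, which is false for small $\epsilon$.

\end{document}
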